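\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}

\title{Short-term Synaptic Depression Allows Approximate Retrieval of Sparse Patterns at Any Multiple of the Gardner Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the limit of sparse coding, Gardner's capacity allows a network of binary neurons to store $0.72$ bits per synapse as fixed points, however many values a synapse can take. Short-term synaptic depression cannot raise this number, because it only rescales the weights at a fixed point. We prove that no such limit exists if the network is only required to stay close to the pattern. Our network has one excitatory synapse per ordered pair of neurons, linear global inhibition and a constant threshold. A local rule gives each synapse one of $D+2$ types, which differ in their depression but have equal steady-state efficacy. We let the number of neurons tend to infinity and then the firing rate tend to zero. A typical pattern is then retrieved from a random cue with any prescribed positive overlap, to any prescribed accuracy, at every loading rate below $a_D$ times Gardner's value. Here $a_3>1$ and $a_D\sim2\ln D$. For large $D$ this is $(1-o(1))\log_2D$ bits per synapse, which no network with that many types can exceed. The construction uses a small group of rhythmically firing neurons outside the pattern, tuned parameters and widely separated time constants.

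\section{Introduction}
An associative memory is judged by its storage capacity and its basins of attraction. For patterns with a small firing rate $f$, the calculation of \cite{Gardner88} gives
\begin{equation}
\alpha_G=\frac{1}{2f\ln(1/f)}
\end{equation}
as the largest number of patterns per neuron that any weights can store as fixed points. This amounts to $1/(2\ln2)\approx0.72$ bits per synapse. The covariance rule already reaches this value \citep{Tsodyks88}, so better learning and finer weights bring no further gain.

Real synapses are depressed by repeated spikes \citep{Abbott97,Tsodyks97}. Early studies found that this lowers the capacity \citep{Bibitchkov02,Torres02}. \cite{Matsumoto05} observed that the steady states are those of a static network with a rescaled threshold. They concluded that the capacity is unchanged, and their simulations showed larger basins. Facilitation can also restore the static capacity \citep{Mejias09}. More recently, dynamical mean-field theory has shown that Hebbian plasticity during retrieval carries the Hopfield model past its own static capacity \citep{DelGaudio25,Hara26}. These works compare a dynamic network with one particular static network. They leave open whether depression can correct errors at loading rates where no choice of weights stores the patterns as fixed points.

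We show that it can, by an arbitrarily large factor. Let $\bar z_D$ be the expected maximum of $D$ independent standard Gaussian variables, and put
\begin{equation}
a_D=\frac{D}{D-1}\,\bar z_D^{\,2}.
\end{equation}
Then $a_3=27/(8\pi)\approx1.07$, and $a_D\sim2\ln D$ as $D\to\infty$. Theorem \ref{thm:main} gives a network with $D+2$ types of synapse which, in the sparse limit, retrieves from arbitrarily weak random cues at any loading rate $a\alpha_G$ with $a<a_D$. Retrieval means that the state enters a prescribed small neighborhood of the pattern and never leaves it. The result concerns a typical pattern and a typical cue, and the retrieval state is not a fixed point.

The memories are stored in the kinetics of the synapses. A neuron that fires at every step drives all types equally. A neuron that pauses in a suitable rhythm keeps one type stronger than the others. Thus $D$ rhythms read $D$ different weight matrices from the same synapses, and a small number of rhythmic neurons suffices to read them all.

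Several ingredients have precedents. Synapses on one axon have different kinetics \citep{Markram98}, and plasticity can change the kinetics while leaving the steady response unchanged \citep{Markram96}. The idea that a spike train can address selected synapses is due to \cite{Natschlager01} and \cite{Izhikevich03}. For a single neuron classifying timed spikes, learned delays give a superlinear VC dimension \citep{Maass99}, and the tempotron has a slowly diverging capacity \citep{Rubin10}. Our learning rule is a nonlinear Hebbian rule in the sense of \cite{Sompolinsky86}. It selects the largest of $D$ correlations, as sparse regression encoders do \citep{Venkataramanan14}. Recall through a small intermediate group resembles the memory index of \cite{Teyler86}.

Section 2 defines the model and states the main theorem. Section 3 gives the mean-field equations, which are proved in the appendix. Section 4 obtains the value $a_D$, and section 5 constructs the retrieval from a weak cue. Section 6 gives upper bounds for static local rules and for any network with finitely many types. Section 7 discusses the scope of the results.

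\section{Model}
There are $N$ excitatory neurons with states $s_i(t)\in\{0,1\}$. The elements of the patterns $\bm\xi^1,\dots,\bm\xi^p$ are independent and equal $1$ with probability $f$. We write
\begin{equation}
K=fN,\qquad L=\ln(1/f),\qquad p=\lfloor a\alpha_GN\rfloor,\qquad \lambda=pf^2\sim\frac{aK}{2L}.
\end{equation}
An event holds \emph{with high probability} if its probability $P$ satisfies $\lim_{f\to0}\liminf_{N\to\infty}P=1$. A \emph{constant} depends on neither $N$ nor $f$.

The synapse from $j$ to $i\ne j$ has a type $\kappa_{ij}$ from a finite list. A type $\kappa$ consists of a weight $J_\kappa$, a release fraction $U_\kappa\in[0,1)$ and a recovery time $\tau_\kappa\ge1$. Its resources follow the equation used by \cite{Matsumoto05}:
\begin{equation}\label{eq:x}
x_{\kappa j}(t+1)=x_{\kappa j}(t)+\frac{1-x_{\kappa j}(t)}{\tau_\kappa}-U_\kappa x_{\kappa j}(t)s_j(t),\qquad x_{\kappa j}(0)=1.
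\end{equation}
A type with $U_\kappa=0$ is static. The neurons are updated synchronously by
\begin{align}
s_i(t+1)&=\Theta\Big(\sum_{j\ne i}J_{\kappa_{ij}}x_{\kappa_{ij}j}(t)s_j(t)-I(t)-\theta\Big),\label{eq:s}\\
I(t)&=\sum_j\sum_\kappa g_\kappa J_\kappa x_{\kappa j}(t)s_j(t),
\end{align}
where $\Theta(u)=1$ for $u\ge0$ and $\Theta(u)=0$ otherwise. The term $I(t)$ is the output of a linear inhibitory population whose input synapses have type $\kappa$ in proportion $g_\kappa$. It is the same for all neurons and involves no learning. Unlike in \cite{Matsumoto05}, these input synapses are also depressed.

We now define a \emph{local rule}. When pattern $\mu$ is stored, neuron $i$ carries a label $\ell_i^\mu\in\{0,1,\dots,n\}$. All labels are independent, and a label $b\ge1$ has probability $f\pi_b$. We call the constant $\pi_b>0$ its \emph{mass}. A set $B$ of \emph{pattern labels} has total mass $1$, and $\xi_i^\mu=1$ exactly when $\ell_i^\mu\in B$. The other nonzero labels are \emph{helper labels}, and a neuron with label $0$ is \emph{unlabeled}. Each neuron can draw its label from its own bit $\xi_i^\mu$ and private randomness.

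Let $\zeta_i^\mu\in\mathbb R^n$ have components $\bm1\{\ell_i^\mu=b\}-f\pi_b$. Each synapse accumulates the $n\times n$ matrix of covariances
\begin{equation}
G_{ij}=\lambda^{-1/2}\sum_{\mu=1}^p\zeta_i^\mu(\zeta_j^\mu)^{\mathsf T}.
\end{equation}
It then takes type $\kappa$ with probability $F_\kappa(G_{ij})$, independently of the other synapses given the labels. The functions $F_\kappa\ge0$ sum to one, have bounded continuous first and second derivatives, and depend on neither $N$ nor $f$. After learning, the labels and covariances are discarded and only the types are kept.

By symmetry we take $\bm\xi^1$ as the target. In the cue $\bm s(0)$, each neuron of the target fires with probability $m$ and each other neuron fires with probability $m'f$, independently. The initial overlap tends to $m$ as $f\to0$.

For the main theorem the types are a static type $*$, a fast type $0$ and slow types $1,\dots,D$. With $\gamma_\kappa=\tau_\kappa U_\kappa$, $\bar q_\kappa=\E F_\kappa(G_{12})$ and constants $w,g>0$, we set
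\begin{equation}\label{eq:bal}
J_\kappa=\frac{w(1+\gamma_\kappa)}{\sqrt{2KL}},\qquad
g_\kappa=\bar q_\kappa+g\sqrt{\frac{2L}{K}}\,\big(\bm1\{\kappa=0\}-\bm1\{\kappa=*\}\big).
\end{equation}
Sustained firing gives $x_{\kappa j}\to1/(1+\gamma_\kappa)$. Hence all types have the same steady-state efficacy, and the inhibition balances it.

\begin{theorem}\label{thm:main}
Let $D\ge2$, $0<a<a_D$ and $m_0,\delta\in(0,1)$. There exist constant pairs $(U_\kappa,\tau_\kappa)$ for the $D+2$ types, a local rule, and constants $w,g,\theta,T$ with the following property. For every $m\in[m_0,1]$ and $m'\in[0,1]$, the network \eqref{eq:x}--\eqref{eq:bal} satisfies, with high probability,
\[
\#\{i:\ s_i(t)\ne\xi_i^1\}\le\delta fN\qquad\text{for all }t\ge T.
\]
\end{theorem}

\section{Mean-field Equations}
Define the \emph{excess efficacy} $v_{\kappa j}=(1+\gamma_\kappa)x_{\kappa j}-1$. It starts at $\gamma_\kappa$, and \eqref{eq:x} becomes
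\begin{equation}\label{eq:v}
v\mapsto\Big(1-\frac{1+\gamma_\kappa}{\tau_\kappa}\Big)v\quad\text{after a spike},\qquad
v\mapsto v+\frac{\gamma_\kappa-v}{\tau_\kappa}\quad\text{after a silent step}.
\end{equation}
The values stay bounded, and both maps are strict contractions. For an array $y=(y_{\kappa j})$ put
\begin{equation}
H_i(y)=\frac1{\sqrt{2KL}}\sum_{j\ne i}\sum_\kappa W_{ij}^\kappa y_{\kappa j},\qquad
W_{ij}^\kappa=\bm1\{\kappa_{ij}=\kappa\}-\bar q_\kappa .
\end{equation}
Under \eqref{eq:bal}, with $y_{\kappa j}=wv_{\kappa j}s_j$ and $\bar y=K^{-1}\sum_jy_{0j}$, the argument of $\Theta$ in \eqref{eq:s} equals
\begin{equation}\label{eq:arg}
H_i(y)-g\bar y-\theta+O(K^{-1/2}).
\end{equation}
The last term comes from $j=i$ in $I(t)$.

From now on, the label of a neuron means its label in pattern $1$. We group neurons into \emph{cells} $C$ with masses $\pi_C$. A pattern label $b$ gives two cells, inside and outside the cue, with masses $m\pi_b$ and $(1-m)\pi_b$. A helper label $b$ gives one cell of mass $\pi_b$. The unlabeled neurons in the cue form a cell of mass $m'$. We write $b(C)$ for the label of $C$. A \emph{message} is an array $y$ that is constant on each cell and zero outside the cells.

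Let $G$ have independent centered Gaussian entries $G_{bb'}$ of variance $\pi_b\pi_{b'}$. Define $q_\kappa=\E F_\kappa(G)$ and the \emph{kernels} $k^\kappa_{bb'}=\E\,\partial_{bb'}F_\kappa(G)$, with $k^\kappa_{b0}=0$. The signal and the cross-talk noise of a message are
\begin{align}
u_b(y)&=\frac1{\sqrt a}\sum_C\pi_C\sum_\kappa k^\kappa_{b\,b(C)}\,y_{\kappa C},\label{eq:u}\\
\sigma(y)^2&=\sum_C\pi_C\Big\{\sum_\kappa q_\kappa y_{\kappa C}^2-\Big(\sum_\kappa q_\kappa y_{\kappa C}\Big)^2\Big\}.\label{eq:sigma}
\end{align}
For messages we take $\bar y=\sum_C\pi_Cy_{0C}$ and $\|y\|^2=\sum_C\pi_C\sum_\kappa y_{\kappa C}^2$. Note that $\sigma$ is a seminorm and $\sigma(y)\le\|y\|$. The next two lemmas hold for every local rule and every $a>0$. They are proved in the appendix.

\begin{lemma}\label{lem:cells}
Let $\eta,\delta,C_1>0$.

(a) With high probability, all but $\delta K$ neurons $i$ satisfy the following for all messages with entries bounded by $C_1$. If $i$ has label $b\ge1$, then $|H_i(y)-u_b(y)|\le\eta$. If $i$ is unlabeled, then $H_i(y)\le\sigma(y)+\eta$.

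(b) For a fixed message with $\sigma(y)>\eta$, with high probability at least $K$ unlabeled neurons have $H_i(y)\ge\sigma(y)-\eta$.
\end{lemma}

\begin{lemma}\label{lem:errors}
Let $\eta,C_1>0$, and let $\delta>0$ be sufficiently small. With high probability, every array $e$ with $\max|e_{\kappa j}|\le C_1$ and $\sum|e_{\kappa j}|\le C_1\delta K$ satisfies $|H_i(e)|\le\eta$ for all but $\delta K/2$ neurons.
\end{lemma}

Lemma \ref{lem:errors} covers arrays that depend on the synapses. This lets us follow the network for unlimited time.

A \emph{schedule} specifies which nonzero labels fire at each time $t\ge1$. At time $0$ the cells defined to lie in the cue fire, and unlabeled neurons are silent afterwards. Through \eqref{eq:v}, a schedule determines messages $y(t)$ with entries $wvs$. It is \emph{consistent} if there is a constant $\Delta>0$ such that, for all $t\ge0$ and $b\ge1$,
\begin{align}
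\sigma(y(t))-g\bar y(t)&\le\theta-\Delta,\label{eq:c1}\\
u_b(y(t))-g\bar y(t)&\ \begin{cases}\ge\theta+\Delta&\text{if $b$ is scheduled at }t+1,\\ \le\theta-\Delta&\text{otherwise.}\end{cases}\label{eq:c2}
\end{align}
We call the left side of \eqref{eq:c2} the \emph{net signal} of $b$.

\begin{proposition}\label{prop}
If a schedule is consistent and $\delta>0$, then with high probability at most $\delta K$ neurons deviate from it at each time $t\ge0$.
\end{proposition}

\begin{proof}
We may take $\delta$ small. At time $0$ only the helpers in the cue deviate, and there are $O(fK)$ of them. Suppose that the claim holds up to time $t$.

A step without deviation contracts the difference between the actual and the scheduled $v_{\kappa j}$ by a constant factor less than one. A step with a deviation adds a bounded amount. Summing a geometric series, the actual array is $y(t)+e$ with $\max|e_{\kappa j}|\le C_1$ and $\sum|e_{\kappa j}|\le C_1\delta K$, where $C_1$ depends on neither $t$ nor $\delta$.

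Apply Lemma \ref{lem:cells}(a), with $\delta/2$, and Lemma \ref{lem:errors}, both with $\eta=\Delta/4$. The term $g\bar y$ in \eqref{eq:arg} differs from its scheduled value by at most $gC_1\delta+o(1)<\Delta/4$. Hence all but $\delta K$ neurons follow the schedule at time $t+1$. The events of the two lemmas do not depend on $t$, so the induction continues forever.
\end{proof}

\section{Storage Capacity}
We first show that a rhythm can select one type. Let $e_1,\dots,e_D$ be the unit vectors of the slow types in the space indexed by $\kappa=0,\dots,D$. The static type has $v_*=0$ and is omitted. We always take $\tau_0=1$ and $U_0=\gamma_0=1/2$. Thus a silent step resets $v_0$ to $1/2$, and a spike multiplies it by $-1/2$.

\begin{lemma}\label{lem:rhythm}
For every $\chi>0$ there are slow types with $2\le\tau_1\le\dots\le\tau_D$ and $\sum_{\kappa=0}^D\gamma_\kappa^2\le1$, a number $\Lambda\ge1$, and spike trains $r_1,\dots,r_D$ with a common even period $Q$, such that
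\begin{equation}\label{eq:rhythm}
\sum_{c=1}^D\frac1Q\sum_{t=1}^Q\big|\Lambda v^{(c)}(t)r_c(t)-e_c\big|^2\le\chi^2 .
\end{equation}
Here $v^{(c)}=(v^{(c)}_0,\dots,v^{(c)}_D)$ is the periodic solution of \eqref{eq:v} driven by $r_c$.
\end{lemma}

\begin{proof}
Let $h$ be the reciprocal of a large integer. For $1\le c\le D$ put
\[
\gamma_c=h^c,\qquad \omega_c=h^{D+1-c},\qquad \Lambda=h^{-(D+1)}.
\]
The train $r_c$ has period $Q_c$. In each period it is silent for $\omega_cQ_c$ consecutive steps and fires at all other steps. We choose $Q_1,\tau_1,Q_2,\tau_2,\dots$ in this order, each sufficiently large. Each $Q_c$ is a multiple of $2h^{-D}$ and of the earlier periods, and $Q=Q_D$.

Suppose that $\kappa<c$. During each run of spikes $v_\kappa^{(c)}$ decays geometrically. The time average of $(\Lambda v^{(c)}_\kappa r_c)^2$ is therefore at most $2\Lambda^2\tau_\kappa/Q_c$. This is at most $h$, because $Q_c$ is chosen after $\tau_\kappa$.

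Suppose that $\kappa\ge c$. Then $\tau_\kappa$ is chosen after $Q_c$, and $v^{(c)}_\kappa$ varies by $O(Q_c/\tau_\kappa)$ within a period. Summing \eqref{eq:v} over a period shows that, as $\tau_\kappa\to\infty$,
\[
\Lambda v_\kappa^{(c)}(t)\to\frac{\Lambda\gamma_\kappa\omega_c}{1+\gamma_\kappa(1-\omega_c)}=h^{\kappa-c}(1+O(h))
\]
uniformly in $t$. Since $r_c=1$ except for a fraction $\omega_c\le h$ of the time, the left side of \eqref{eq:rhythm} is $O(D^2h)$. It suffices to take $h$ small.
\end{proof}

With these types $|v_\kappa|\le\gamma_\kappa$ at all times, so the vector $v$ of any neuron has length at most $1$. Every step contracts differences of such vectors by the factor $\psi=1-1/\tau_D\ge1/2$.

We now define the learning rule. The helper labels include $D$ disjoint sets $P_1,\dots,P_D$ of \emph{carriers}, each of total mass $\varepsilon$. A synapse computes the scores
\[
S_c=\varepsilon^{-1/2}\sum_{b\in B}\sum_{b'\in P_c}G_{bb'},\qquad c=1,\dots,D.
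\]
The score $S_c$ measures how often the presynaptic neuron was a carrier of class $c$ in the patterns containing the postsynaptic neuron. Let $\rho>0$ be small, let $Z_1,\dots,Z_D$ be independent standard Gaussian variables, and let $\Phi$ be their distribution function. For an $n\times n$ matrix $X$, put
\begin{align}
F_c(G)&=(1-\rho)\,\mathrm{Prob}\big[\,c\text{ maximizes }S_c+\rho Z_c\ \big|\ G\,\big],\qquad 1\le c\le D,\\
F_0(G)&=\rho\,\Phi\Big(\sum_{b,b'}X_{bb'}G_{bb'}\Big),\qquad F_*(G)=\rho-F_0(G).
\end{align}
These functions are smooth with bounded derivatives. Most synapses take the slow type with the largest noisy score. The remaining fraction $\rho$ will steer the retrieval.

For the Gaussian matrix $G$ the scores are independent and standard, so $q_c=(1-\rho)/D$. Gaussian integration by parts gives
\[
\E\frac{\partial F_c}{\partial S_c}=\E[S_cF_c]=\frac{(1-\rho)\bar z_D}{D\sqrt{1+\rho^2}} .
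\]
Since $\sum_{c\ge1}F_c$ is constant, symmetry shows that $\E\,\partial F_\kappa/\partial S_c$ is $-1/(D-1)$ times this number for a slow type $\kappa\ne c$. The slow kernel $k^\kappa_{bb'}$ equals $\varepsilon^{-1/2}\E\,\partial F_\kappa/\partial S_c$ on $B\times P_c$ and vanishes outside these blocks. The slow types therefore give no signal to the helpers, and they give a common signal $u(y)$ to all pattern labels.

Let $y^*$ be the message that equals $e_c/\sqrt\varepsilon$ on $P_c$ and vanishes elsewhere. From \eqref{eq:u} and \eqref{eq:sigma},
\begin{equation}
u_*:=u(y^*)=\frac{(1-\rho)\bar z_D}{\sqrt{a(1+\rho^2)}},\qquad
\sigma_*^2:=\sigma(y^*)^2=(1-\rho)\Big(1-\frac{1-\rho}{D}\Big).
\end{equation}
As $\rho\to0$, the ratio $u_*^2/\sigma_*^2$ tends to $a_D/a>1$. We fix $\rho$ so that
\begin{equation}
\beta:=(u_*-\sigma_*)/4>0 .
\end{equation}
This is the only place where $a<a_D$ is used.

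We record three facts for the next section. First, $u(y)$ depends only on the carriers, and the Cauchy--Schwarz inequality gives $|u(y)|\le u_*\|y\|/\sqrt{D-1}\le u_*\|y\|$. Second, multiplying the entries of $y^*$ by numbers in $[0,1]$ increases neither $u$ nor $\sigma$. Third, write $\|k\|^2=\sum\pi_b\pi_{b'}k_{bb'}^2$ for a matrix $k$. Then
\begin{equation}\label{eq:budget}
k^0=\frac{\rho X}{\sqrt{2\pi(1+\|X\|^2)}},\qquad q_0=q_*=\rho/2 .
\end{equation}
Hence every fast kernel with $\|k^0\|\le\rho/3$ can be realized, and its choice affects neither $u$ nor $\sigma$.

\section{Basins of Attraction}
We now prove Theorem \ref{thm:main} by constructing a consistent schedule that leads from the cue to the pattern. The difficulty is that a rested neuron has a large excess efficacy and produces much noise. We therefore switch neurons on in very small groups, under the control of the fast synapses.

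Put $g=2/\sqrt{m_0}$. Choose $\chi>0$ so small that $\chi'=(1+u_*)\chi$ and $\eta=5\chi'$ satisfy
\begin{equation}\label{eq:chi}
6\chi'\le\beta,\qquad 2\sqrt{8a}\,\eta/\beta\le\rho/6 .
\end{equation}
Take the types and rhythms of Lemma \ref{lem:rhythm} for this $\chi$. Next choose $\varepsilon$ small, and put
\[
w=\Lambda/\sqrt\varepsilon,\qquad \varepsilon_0=\beta^2/w^2 .
\]
Finally choose a large multiple $M$ of $Q$. In this section, $O(\cdot)$ refers to $M\to\infty$ with the earlier choices fixed. Put $T_1=(D+1)M+1$, $T_2=T_1+M$ and $R=T_2+Q-2$.

\paragraph{The schedule.} We use the following labels.
\begin{itemize}
\item One \emph{start} label, of mass $\varepsilon_0$, fires at time $1$ only.
\item Four \emph{anchors} have mass $\varepsilon_0$ each. The first two fire alternately for $2\le t<T_1$. The other two fire alternately for $t\ge T_1$.
\item There are $R$ \emph{clocks} of mass $\varepsilon_0/R$, one for each time $2\le t<T_2+Q$. Each fires at its own time, and the last $Q$ of them repeat with period $Q$.
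\item The set $P_c$ consists of labels $(c,l)$, $1\le l\le M$, of mass $\varepsilon/M$. The label $(c,l)$ is silent before time $1+(c-1)M+l$. From then on it follows $r_c(t+l)$.
\item The set $B$ consists of $M$ labels of mass $1/M$. The $l$-th one fires at all times $t\ge T_1+l$.
\end{itemize}
From $T_2$ on the schedule has period $Q$. For $t\ge2$, the clock that fires at $t$ therefore determines the labels scheduled at $t+1$. The helpers have total mass $\pi_H=D\varepsilon+6\varepsilon_0$, which tends to zero with $\varepsilon$. We require $\pi_H\le\delta/3$.

\paragraph{The noise.} Let $y^{\rm per}(t)$ be the carrier message obtained from the periodic solutions $v^{(c)}$. All phases occur equally often among the labels of $P_c$. Hence $u(y^{\rm per}(t))$ and $\bar y^{\rm per}(t)$ do not depend on $t$, and \eqref{eq:rhythm} gives $\|y^{\rm per}(t)-y^*\|\le\chi$.

For a carrier that has been switched on, write $v=v^\circ+v'$, where $v^\circ$ solves \eqref{eq:v} from the value $0$ at the switching time. For a slow type the maps \eqref{eq:v} are increasing, so $v_\kappa^\circ$ lies between $0$ and the periodic solution. For the fast type, $v_0^\circ$ is $0$ until the first silent step and equals the periodic solution afterwards. The message produced by $v^\circ$ is thus $y^{\rm per}(t)$ with its entries multiplied by numbers in $[0,1]$. It lies within $\chi$ of $y^*$ multiplied by the same numbers.

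The remainder satisfies $|v'|\le\psi^j$ at $j$ steps after switching. Only one label is switched on per step, so the message produced by $v'$ has norm at most $w\sqrt{\tau_D/M}$. This is at most $\chi$ for large $M$. The same bound holds for the message of the pattern cells at $t\ge1$, because their excess efficacy decays under sustained firing. The start label or the active anchor contributes norm at most $w\sqrt{\varepsilon_0}=\beta$, and so does the active clock. Therefore, for $t\ge1$,
\begin{equation}\label{eq:bounds}
\sigma(y(t))\le\sigma_*+3\chi+2\beta,\qquad u(y(t))\le u_*(1+2\chi).
\end{equation}

The helpers contribute at most $\sqrt{\pi_H}\,(2\chi+2\beta)$ to $|\bar y(t)|$, by the Cauchy--Schwarz inequality and because $y^*$ has no fast component. The pattern cells contribute at most $w/M$. Taking $\varepsilon$ small and $M$ large, we obtain
\begin{equation}\label{eq:ybar}
|g\bar y(t)|\le\chi\qquad(t\ge1).
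\end{equation}

\paragraph{The threshold.} Put $d(t)=u(y(t))-g\bar y(t)$. For $t\ge1$ it does not depend on the cue, since one silent step resets the fast type. Every spike of the start label, an anchor or a clock follows a silent step and has $v_0=1/2$.

For $t\ge T_1$ the carrier message is within $O(\psi^M)$ of $y^{\rm per}(t)$. The helpers then contribute $d_\infty+O(\psi^M)$ to $d(t)$, where $d_\infty$ does not depend on $t$ and $|d_\infty-u_*|\le\chi'$. At time $T_1+l$, $0\le l\le M$, the pattern cells contribute
\[
\frac wM\sum_{j<l}\frac12\Big(-\frac12\Big)^j=\frac w{3M}\Big(1-\Big(-\frac12\Big)^l\Big)
\]
to $\bar y$. At later times they contribute at most $w/(3M)$. We set $\theta=d_\infty-gw/(3M)$. For large $M$ we have $|\theta-u_*|\le2\chi'$, so $\theta\ge3\beta$, and
\begin{equation}\label{eq:d}
\sum_{t=T_1}^{T_2-1}(d(t)-\theta)^2=O(M^{-2}),\qquad d(t)\ge\theta-O(\psi^M)\quad(t\ge T_2).
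\end{equation}

\paragraph{The fast kernel.} Let $b'$ be the start label, an anchor or a clock. The entry $k^0_{bb'}=2\sqrt a\,z/(w\pi_{b'})$ adds $z$ to the signal of $b$ whenever $b'$ fires. We then say that $b'$ \emph{sends} $z$ to $b$. This entry has squared norm $4a\pi_bz^2/\beta^2$ for the start label or an anchor, and $R$ times as much for a clock. Let $k^0$ be the sum of seven terms.
\begin{enumerate}
\item The entries from all pattern labels to the start label are $2\sqrt a\,(g+1)/m_0$.
\item The entries from all nonzero labels to all helpers other than the start label are $\sqrt a\,g$.
\item The start label sends $2\theta$ to the labels scheduled at time $2$.
\item Every anchor sends $\theta$ to all helpers other than the start label.
\item The first two anchors send $-\eta$ to all pattern labels.
\item The clock of time $t$ sends $\eta/R$ to the labels scheduled at $t+1$, and $-\eta/R$ to all other nonzero labels except the start label.
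\item For $T_1\le t<T_2$, the clock of time $t$ sends $\theta-d(t)$ to all pattern labels.
\end{enumerate}
The norms of terms 1--4 are at most $\sqrt{\pi_H}$ times a number independent of $\varepsilon$ and $M$. Terms 5 and 6 have norm at most $\sqrt{8a}\,\eta/\beta$ each, since the total mass of the labels is at most $2$. Term 7 has squared norm $O(R/M^2)=O(1/M)$ by \eqref{eq:d}. By \eqref{eq:chi}, we get $\|k^0\|\le\rho/3$ for small $\varepsilon$ and large $M$. Thus \eqref{eq:budget} realizes this kernel, and the network is completely specified.

\paragraph{Consistency at $t=0$.} The cue has mass $A=m+m'\in[m_0,2]$. We have $\sigma(y(0))\le w\sqrt A$ and $g\bar y(0)=gAw/2\ge w\sqrt A$, which gives \eqref{eq:c1}. By term 1, the net signal of the start label is at least $(g+1)w-gw=w$. This exceeds $2\theta$ for small $\varepsilon$. The other helpers receive $gmw/2\le g\bar y(0)$, and the pattern labels receive nothing. Their net signals are at most $0$.

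\paragraph{Consistency at $t\ge1$.} By \eqref{eq:chi}, \eqref{eq:bounds} and \eqref{eq:ybar},
\[
\sigma(y(t))-g\bar y(t)\le\sigma_*+4\chi+2\beta\le\theta-\beta ,
\]
which is \eqref{eq:c1}. The net signal of the start label is at most $\chi+O(1/M)<\theta-\beta$. For the other helpers, term 2 cancels $g\bar y(t)$ exactly. Their net signal is $2\theta$ or $0$ at $t=1$, and $\theta\pm\eta/R$ at $t\ge2$, on the side of $\theta$ required by the schedule.

For a pattern label there are four cases.
\begin{itemize}
\item At $t=1$ no carrier fires, and the net signal is at most $\chi$.
\item For $2\le t<T_1$ it is at most $d(t)-\eta\le u_*+2\chi'-5\chi'\le\theta-\chi'$.
\item For $T_1\le t<T_2$ it is exactly $\theta\pm\eta/R$ with the required sign, by terms 6 and 7.
\item For $t\ge T_2$ it is $d(t)+\eta/R$. Since $\psi^M=o(1/R)$, this is at least $\theta+\eta/(2R)$ by \eqref{eq:d}.
\end{itemize}

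The schedule is therefore consistent with $\Delta=\eta/(2R)$. By Proposition \ref{prop}, with high probability at most $\delta K/3$ neurons deviate from it at any time. For $t\ge T_2$ the scheduled state contains the whole pattern and at most $(\delta/3+o(1))K$ other neurons. Theorem \ref{thm:main} follows with $T=T_2$. \qed

\section{Static Synapses and the Information Limit}
The construction uses labels, helpers and a nonlinear rule as well as depression. We show that the first three do not suffice. For a set $A$ of nonzero labels, let $\pi(A)$ be its mass, and let $\bm s^A$ be the state in which exactly the neurons with labels in $A$ fire.

\begin{theorem}\label{thm:static}
Take any local rule with static types of weights $w_\kappa/\sqrt{2KL}$, where the constants $w_\kappa$ have positive variance $V$ under $(q_\kappa)$. Let $A,A'$ be nonempty sets of nonzero labels with $a\,\pi(A')>1$. Then there is $\delta>0$ such that, with high probability, no state within Hamming distance $\delta K$ of $\bm s^A$ is mapped to a state within $\delta K$ of $\bm s^{A'}$, for any value of the global inhibition and the threshold.
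\end{theorem}

In particular, for $a>1$ such a static network cannot reproduce any step of the retrieval state of section 5, where $A'\supset B$, to the accuracy given by Proposition \ref{prop}.

\begin{proof}
Let $k=\sum_\kappa w_\kappa k^\kappa$. By Gaussian integration by parts, $\sqrt{\pi_b\pi_{b'}}\,k_{bb'}$ is the coefficient of $\sum_\kappa w_\kappa F_\kappa(G)$ on the orthonormal variable $G_{bb'}/\sqrt{\pi_b\pi_{b'}}$. Bessel's inequality gives $\|k\|^2\le V$.

Let $y_{\kappa C}=w_\kappa\bm1\{b(C)\in A\}$. Then $\sigma(y)^2=\pi(A)V>0$, and the Cauchy--Schwarz inequality gives
\[
\sum_b\pi_bu_b(y)^2\le\frac{\pi(A)\|k\|^2}{a}\le\frac{\sigma(y)^2}a<\pi(A')\sigma(y)^2 .
\]
Hence $u_b(y)\le\sigma(y)-5\eta$ for some $b\in A'$ and some $0<\eta<\sigma(y)$.

For a state near $\bm s^A$, the input of neuron $i$ is $H_i(y+e)$ plus a common term and $O(K^{-1/2})$, with $e$ as in Lemma \ref{lem:errors}. By Lemmas \ref{lem:cells} and \ref{lem:errors}, all but $\delta K$ neurons of label $b$ have $H_i(y+e)\le\sigma(y)-3\eta$. At least $K/2$ unlabeled neurons have $H_i(y+e)\ge\sigma(y)-2\eta$. For small $\delta$, any threshold that lets all but $\delta K$ neurons of label $b$ fire also lets these $K/2$ neurons fire.
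\end{proof}

The growth of $a_D$ with the number of types cannot be improved.

\begin{theorem}\label{thm:info}
Suppose that an arbitrary learning rule gives each synapse one of $D'$ types, and that all other parameters are fixed in advance. Suppose that with high probability, uniformly in $\mu$, the cue for $\bm\xi^\mu$ leads at a prescribed time to a state within $\delta K$ of $\bm\xi^\mu$, where $\delta<1$. Then $a(1-m-\delta)\le2\ln D'$.
\end{theorem}

\begin{proof}
Draw one cue for each pattern. Given the cues, the patterns have entropy $(1-m+o(1))pKL$. The types have entropy at most $N^2\ln D'$, and together with the cues they determine all outputs. Replace any output with more than $3K$ active neurons by the silent state. Each output then has at most $(\delta+o(1))K$ errors in expectation. By concavity of the binary entropy, a pattern has entropy at most $(\delta+o(1))KL$ given its output. Thus $(1-m-\delta-o(1))pKL\le N^2\ln D'$. The claim follows from $pKL\sim aN^2/2$.
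\end{proof}

For weak cues and accurate retrieval, the largest attainable $a$ with $D+2$ types therefore lies between $a_D$ and $2\ln(D+2)$. The ratio of these bounds tends to one. As the patterns contain $a/(2\ln2)$ bits per synapse, the capacity is $(1+o(1))\log_2D$ bits per synapse.

\section{Discussion}
We have shown that, in the sparse limit, depressing synapses allow approximate retrieval from arbitrarily weak cues at any multiple of the Gardner capacity. With many types, the dynamics recovers asymptotically all the information that the types can hold. This supports the proposal of \cite{Matsumoto05} that depression serves error correction. It also shows that steady states need not determine the capacity. At a fixed point of our network every firing neuron has $v=0$, so by \eqref{eq:arg} the only fixed point is the silent state. A steady-state analysis would find no memories at all.

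The result is an existence theorem. The slow types are weakly depressing, their time constants are widely separated, and the margin $\Delta$ is small. The firing rate must be small compared with all these constants, and we make no claim for realistic $N$ and $f$. The pattern is sustained by the helpers, so silencing this small group would end the retrieval. Theorem \ref{thm:static} covers local rules and states close to unions of labels. We have not proved an upper bound for arbitrary real static weights under our approximate criterion.

It remains open how much capacity is available when the time constants are confined to a physiological range, and whether irregular firing can take the place of the rhythms constructed here.

\begin{thebibliography}{}

\bibitem[Abbott et~al., 1997]{Abbott97}
Abbott, L., Varela, J., Sen, K., and Nelson, S. (1997). Synaptic depression and cortical gain control. {\em Science}, 275:220--224.

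\bibitem[Bibitchkov et~al., 2002]{Bibitchkov02}
Bibitchkov, D., Herrmann, J., and Geisel, T. (2002). Pattern storage and processing in attractor networks with short-time synaptic dynamics. {\em Network}, 13:115--129.

\bibitem[Bobkov and Ledoux, 1998]{Bobkov98}
Bobkov, S. and Ledoux, M. (1998). On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. {\em Journal of Functional Analysis}, 156:347--365.

\bibitem[Boucheron et~al., 2013]{Boucheron13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.

\bibitem[Del~Gaudio et~al., 2025]{DelGaudio25}
Del Gaudio, Ghimenti, and Ganguli (2025). Short-term plasticity recalls forgotten memories through a trampoline mechanism. arXiv:2511.22848.

\bibitem[Gardner, 1988]{Gardner88}
Gardner, E. (1988). The space of interactions in neural network models. {\em Journal of Physics A}, 21:257--270.

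\bibitem[Hara and Kabashima, 2026]{Hara26}
Hara, Y. and Kabashima, Y. (2026). DMFT analysis of Hopfield network with plasticity. arXiv:2605.22254.

\bibitem[Izhikevich et~al., 2003]{Izhikevich03}
Izhikevich, E., Desai, N., Walcott, E., and Hoppensteadt, F. (2003). Bursts as a unit of neural information: selective communication via resonance. {\em Trends in Neurosciences}, 26:161--167.

\bibitem[Maass and Schmitt, 1999]{Maass99}
Maass, W. and Schmitt, M. (1999). On the complexity of learning for spiking neurons with temporal coding. {\em Information and Computation}, 153:26--46.

\bibitem[Markram and Tsodyks, 1996]{Markram96}
Markram, H. and Tsodyks, M. (1996). Redistribution of synaptic efficacy between neocortical pyramidal neurons. {\em Nature}, 382:807--810.

\bibitem[Markram et~al., 1998]{Markram98}
Markram, H., Wang, Y., and Tsodyks, M. (1998). Differential signaling via the same axon of neocortical pyramidal neurons. {\em PNAS}, 95:5323--5328.

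\bibitem[Matsumoto et~al., 2005]{Matsumoto05}
Matsumoto, N., Ide, D., Watanabe, M., and Okada, M. (2005). Short-term synaptic depression improves error-correcting ability in cortical circuits. arXiv:cond-mat/0505749.

\bibitem[Mejias and Torres, 2009]{Mejias09}
Mejias, J. and Torres, J. (2009). Maximum memory capacity on neural networks with short-term synaptic depression and facilitation. {\em Neural Computation}, 21:851--871.

\bibitem[Natschl\"ager and Maass, 2001]{Natschlager01}
Natschl\"ager, T. and Maass, W. (2001). Computing the optimally fitted spike train for a synapse. {\em Neural Computation}, 13:2477--2494.

\bibitem[Rubin et~al., 2010]{Rubin10}
Rubin, R., Monasson, R., and Sompolinsky, H. (2010). Theory of spike timing-based neural classifiers. {\em Physical Review Letters}, 105:218102.

\bibitem[Sompolinsky, 1986]{Sompolinsky86}
Sompolinsky, H. (1986). Neural networks with nonlinear synapses and a static noise. {\em Physical Review A}, 34:2571--2574.

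\bibitem[Teyler and DiScenna, 1986]{Teyler86}
Teyler, T. and DiScenna, P. (1986). The hippocampal memory indexing theory. {\em Behavioral Neuroscience}, 100:147--154.

\bibitem[Torres et~al., 2002]{Torres02}
Torres, J., Pantic, L., and Kappen, H. (2002). Storage capacity of attractor neural networks with depressing synapses. {\em Physical Review E}, 66:061910.

\bibitem[Tsodyks and Feigel'man, 1988]{Tsodyks88}
Tsodyks, M. and Feigel'man, M. (1988). The enhanced storage capacity in neural networks with low activity level. {\em Europhysics Letters}, 6:101--105.

\bibitem[Tsodyks and Markram, 1997]{Tsodyks97}
Tsodyks, M. and Markram, H. (1997). The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability. {\em PNAS}, 94:719--723.

\bibitem[Venkataramanan et~al., 2014]{Venkataramanan14}
Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. {\em IEEE Transactions on Information Theory}, 60:3265--3278.

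\bibitem[Yin et~al., 1988]{Yin88}
Yin, Y., Bai, Z., and Krishnaiah, P. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. {\em Probability Theory and Related Fields}, 78:509--521.

\end{thebibliography}

\section*{Appendix. Proof of the Mean-field Equations}
We call $\ell_i=(\ell_i^1,\dots,\ell_i^p)$ the \emph{history} of neuron $i$. The letter $c$ denotes positive constants that depend only on $a$ and the local rule and may change from line to line. Throughout, $f$ is small and $N$ is large given $f$.

\subsection*{A concentration inequality}
Let $Z$ be a function of one history, and let $\Delta_\nu$ be its range when only coordinate $\nu$ is varied. Suppose that $f\sum_\nu\Delta_\nu^2e^{z_0\Delta_\nu}\le V$ at every history. Then
\begin{equation}\label{eq:herbst}
\ln\E e^{z(Z-\E Z)}\le cVz^2\qquad(|z|\le z_0).
\end{equation}
This is a variant of an inequality of \cite{Bobkov98}, and we include the proof. Write $\mathrm{Ent}(Y)=\E Y\ln Y-\E Y\ln\E Y$, and use the subscript $\nu$ for integration over coordinate $\nu$ alone. Let $Z'$ be obtained by resampling that coordinate, which changes it with probability at most $cf$. Jensen's inequality gives
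\[
\mathrm{Ent}_\nu(e^{zZ})\le\tfrac12\E_\nu\big[(zZ-zZ')(e^{zZ}-e^{zZ'})\big]\le cfz^2\Delta_\nu^2e^{|z|\Delta_\nu}\,\E_\nu e^{zZ}.
\]
For product measures $\mathrm{Ent}(Y)\le\E\sum_\nu\mathrm{Ent}_\nu(Y)$ \citep[Theorem 4.10]{Boucheron13}. Hence $\mathrm{Ent}(e^{zZ})\le cVz^2\E e^{zZ}$. This says that the derivative of $z^{-1}\ln\E e^{zZ}$ is at most $cV$, and integration gives \eqref{eq:herbst}.

We apply this first to $\phi_\kappa(\ell_i)=\E[F_\kappa(G_{ij})\mid\ell_i]-\bar q_\kappa$, which has mean zero. Expand $F_\kappa$ in the term of $G_{ij}$ that comes from pattern $\nu$. The linear part has mean zero because $\zeta_j^\nu$ is centered, and the remainder has mean $O(f/\lambda)$. Thus $\Delta_\nu\le cf/\lambda$. Since $pf^2=\lambda$, we obtain
\begin{equation}\label{eq:phi}
\ln\E e^{z\phi_\kappa}\le cz^2f/\lambda\qquad(|z|\le\lambda/f).
\end{equation}

\subsection*{Proof of Lemma \ref{lem:cells}}
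Condition on the labels of pattern $1$ and on the cue. As $N\to\infty$, the size of a cell divided by $K$ converges in probability to $\pi_C+O(f)$. Fix a neuron $i$ and condition also on its history. The vectors $(W^\kappa_{ij})_\kappa$, $j\ne i$, are then independent, and identically distributed within each cell.

Let $G'_{ij}$ be $G_{ij}$ without the term of pattern $1$. By Taylor's formula, the conditional mean of $W_{ij}^\kappa$ is
\begin{equation}\label{eq:mean}
\phi_\kappa(\ell_i)+\lambda^{-1/2}(\zeta_i^1)^{\mathsf T}\,\E[\nabla F_\kappa(G'_{ij})\mid\ell_i]\,\zeta_j^1+O(1/\lambda).
\end{equation}
The contribution of the last term to $H_i(y)$ vanishes as $N\to\infty$. We treat the other two terms and the fluctuation about the mean, uniformly over messages bounded by $C_1$.

The first term of \eqref{eq:mean} contributes at most $cC_1\sqrt\lambda\sum_\kappa|\phi_\kappa|$. Fixing the coordinate $\ell_i^1$ changes $\phi_\kappa$ by only $O(f/\lambda)$. By \eqref{eq:phi} and Markov's inequality, the contribution exceeds $\eta/4$ with probability exponentially small in $1/f$. In particular this probability is $o(f)$.

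For the second term, note that the label frequencies in $\ell_i$ converge in probability to their expectations. By the central limit theorem, the conditional law of $G'_{ij}$ tends to a centered Gaussian law with covariance $\Sigma_f\otimes\Sigma_f$, where $\Sigma_f=\mathrm{diag}(\pi)-f\pi\pi^{\mathsf T}$. As $f\to0$ this becomes the law of $G$. The functions $F_\kappa$ and $\nabla F_\kappa$ are bounded and continuous. Hence, in the iterated limit, the conditional type probabilities tend to $q_\kappa$ and the conditional gradients tend to $k^\kappa$. We also have $\sqrt{2KL\lambda}\sim\sqrt a\,K$. For small $f$, with probability tending to one as $N\to\infty$, the second term therefore contributes a value within $\eta/4$ of $u_b(y)$ if $i$ has label $b\ge1$, and within $\eta/4$ of $0$ if $i$ is unlabeled.

The fluctuation is $(2L)^{-1/2}\sum_{\kappa,C}Y^i_{\kappa C}\,y_{\kappa C}$, where $Y^i_{\kappa C}$ is $K^{-1/2}$ times the conditionally centered sum of $W^\kappa_{ij}$ over $C$. As $N\to\infty$, the vector $Y^i$ converges in law to a centered Gaussian vector $Y$ of constant dimension. The standard deviation $\sigma_f(y)$ of $Y\cdot y$ tends to $\sigma(y)$ as $f\to0$, uniformly on bounded messages. We can represent $Y$ so that $|Y\cdot y|\le|Z|\,\sigma_f(y)$ for all $y$, where $Z$ is a standard Gaussian vector.

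If $Y\cdot y\ge\sqrt{2L}\,(\sigma(y)+\eta/2)$ for some bounded message, then $|Z|^2\ge2L(1+\eta')$ for a constant $\eta'>0$. This has probability $o(f)$. The event that $|Y\cdot y|\ge\sqrt{2L}\,\eta/2$ for some bounded message has probability $o(1)$. Both events are closed, so these bounds also hold for the upper limits of the corresponding probabilities for $Y^i$. There are at most $K/f$ unlabeled neurons and $O(K)$ labeled ones. The expected number of exceptions in (a) is thus $o(K)$, and Markov's inequality proves (a).

For (b), take two unlabeled neurons $i,i'$ outside the cue and condition on both histories. Since $p^{-1}\sum_\nu\zeta_i^\nu(\zeta_{i'}^\nu)^{\mathsf T}\to0$, the matrices $G'_{ij}$ and $G'_{i'j}$ have independent Gaussian limits. The conditional covariances of $W^\kappa_{ij}$ and $W^{\kappa'}_{i'j}$ therefore vanish in the limit, and $Y^i,Y^{i'}$ have independent limits. By Chebyshev's inequality, the fraction of these neurons whose fluctuation exceeds $\sigma(y)-\eta/2$ converges in probability to the corresponding Gaussian tail. For small $f$ this tail is at least $f^{1-\eta''}$ for a constant $\eta''>0$. This gives more than $2K$ neurons, and the conditional means fail their bounds for only $o(K)$ neurons. This proves (b). \qed

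\subsection*{Proof of Lemma \ref{lem:errors}}
Put $s=\lceil\delta K\rceil$ and $W_{ii}^\kappa=0$. We show that, for small $\delta$ and with high probability,
\begin{equation}\label{eq:cut}
\Big|\sum_{i\in S}\sum_{j\in S'}W_{ij}^\kappa\Big|\le c\,s^{3/2}\sqrt L\qquad\text{for all $\kappa$ and all }|S|,|S'|\le s,
\end{equation}
where $c$ does not depend on $\delta$.

This implies the lemma. For each $\kappa$, the positive and negative parts of $(e_{\kappa j}/C_1)_j$ are convex combinations of indicators of sets of size at most $s$. Hence $|\sum_{i\in S}H_i(e)|\le cC_1\sqrt\delta\,s$ whenever $|S|\le s$. If more than $\delta K/2$ neurons had $|H_i(e)|>\eta$, we could choose $S$ of size between $\delta K/4$ and $s$ on which these values have one sign. This is impossible for small $\delta$.

It suffices to prove \eqref{eq:cut} for disjoint sets. Indeed, a general sum is four times the average of the sums over $(S\cap A)\times(S'\setminus A)$, where $A$ is a uniformly random set of neurons. Fix $\kappa$ and disjoint $S,S'$, and write $F=F_\kappa$.

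We use two properties of the labels.
\begin{enumerate}
\item[(i)] For each $b$, the matrix $(\zeta^\nu_{ib})_{i,\nu}$ has squared operator norm at most $cpf$.
\item[(ii)] Any two patterns have at most $cfK$ labeled neurons in common.
\end{enumerate}
Both hold with probability tending to one as $N\to\infty$. For (i), an $N\times p$ matrix of independent centered entries with a fixed bounded law of variance $V$ has norm $(1+o(1))\sqrt V(\sqrt N+\sqrt p)$ when $p/N$ converges to a positive limit \citep{Yin88}. Here $V\le cf$ and $p\ge N$. Property (ii) follows from the Chernoff bound and a union bound. Let $\mathcal G_S$ be the event that (i) and (ii) hold when only the neurons in $S$ are counted. It follows from (i) and (ii), and it depends only on the histories in $S$.

Fix histories in $\mathcal G_S$. For $j\in S'$ we apply \eqref{eq:herbst} to $Z=\sum_{i\in S}F(G_{ij})$, as a function of $\ell_j$, with $z_0=\sqrt{L/s}$. Let $n_\nu$ be $fs$ plus the number of neurons in $S$ that are labeled in pattern $\nu$. Taylor's formula at the current history gives
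\begin{equation}\label{eq:range}
\Delta_\nu\le\frac{cn_\nu}{\sqrt\lambda},\qquad
\Delta_\nu\le\frac c{\sqrt\lambda}\sum_{b,b'}\Big|\sum_{i\in S}\zeta^\nu_{ib}\,\partial_{bb'}F(G_{ij})\Big|+\frac{cn_\nu}\lambda .
\end{equation}
By (i), the squares of each inner sum add up over $\nu$ to at most $cpfs$. Property (i) also gives $\sum_\nu n_\nu^2\le c(pfs+pf^2s^2)$. Using the second bound in \eqref{eq:range} and $fs/\lambda\le cfL$, we find
\[
f\sum_\nu\Delta_\nu^2\le c\Big(s+\frac s\lambda+\frac{fs^2}\lambda\Big)\le cs .
\]

It remains to control the exponential factors. The first bound in \eqref{eq:range} gives $z_0\Delta_\nu\le cLn_\nu/\sqrt{sK}$. This is at most $c\sqrt\delta\,L\le L/2$ for small $\delta$. If $n_\nu\le K/L^2$, it is at most $1$ for small $f$.

Call the remaining patterns \emph{heavy}. Each has at least $K/(2L^2)$ labeled neurons in $S$. By (ii), any $r$ heavy patterns cover at least $rK/(2L^2)-cr^2fK$ neurons of $S$. For $r=\lceil4L^2\rceil$ and small $f$ this exceeds $s$, so there are at most $4L^2$ heavy patterns. Their contribution to $f\sum_\nu\Delta_\nu^2e^{z_0\Delta_\nu}$ is at most
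\[
f\cdot4L^2\cdot\frac{cs^2}\lambda\cdot f^{-1/2}\le c\sqrt f\,L^3s\le s .
\]
Thus \eqref{eq:herbst} holds with $V=cs$.

We now integrate in three steps, with $z=\pm z_0$. Given all labels, the types are independent, and Hoeffding's lemma contributes a factor $e^{z^2s^2/8}$. Given the histories in $S$, those in $S'$ are independent, and the bound just proved contributes $e^{cz^2s^2}$. The remaining conditional mean is $|S'|\sum_{i\in S}\phi_\kappa(\ell_i)$. Since $z_0s\le\lambda/f$ for large $N$, \eqref{eq:phi} contributes $e^{cz^2s^3f/\lambda}\le e^{cz^2s^2}$. Altogether,
\[
\E\Big[\bm1_{\mathcal G_S}\exp\Big(z\sum_{i\in S}\sum_{j\in S'}W_{ij}^\kappa\Big)\Big]\le e^{csL}.
\]
By Markov's inequality, the probability that $\mathcal G_S$ holds and the sum exceeds $(c+4)s^{3/2}\sqrt L$ in absolute value is at most $2e^{-4sL}$. For small $f$ there are at most $(eN/s)^{2s}\le e^{3sL}$ pairs $(S,S')$. A union bound over these pairs and the finitely many types proves \eqref{eq:cut}. \qed

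\end{document}
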